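\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Corollary]{corollary}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dsd}{d_{\mathrm{SD}}}

\title{A Short Convergence Proof for Temporal Metric Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasimetric methods for goal-conditioned reinforcement learning represent values as distances.
Temporal Metric Distillation (TMD), due to Myers, Zheng, Eysenbach, and Levine, repeatedly applies three operators to the successor distance of a behavior policy.
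Their main theorem says that the iterates converge to the optimal successor distance.
We derive it from two inequalities on exponentiated distances: (1) \emph{progress}, which shrinks the shortfall from the optimum by the discount factor $\gamma$, and (2) \emph{consistency}, which every operator preserves and which prevents overshooting.
The proof uses no continuity, compactness, or fixed-point argument.
It also needs no separate proof that the optimal distance is a quasimetric, since the same two inequalities imply this.
We obtain a uniform error bound of $\gamma^n$ from any initial distance that overestimates the optimal one.
We also record four corrections that the printed definitions need for the theorem to hold.
\end{abstract}

\section{Introduction}

A temporal distance measures how hard it is to get from one state to another, and an agent that knows the optimal distance can reach goals by acting greedily~\cite{kaelbling,wang,myers24}.
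The triangle inequality lets the agent improve an estimate of this distance by joining paths at a waypoint.
In a stochastic environment, an algorithm that joins paths has two things to get right: \emph{(i)} it must eventually find every real shortcut, and \emph{(ii)} it must never report a shortcut that no policy can achieve.

Temporal Metric Distillation (TMD)~\cite{tmd} does both, according to the convergence theorem in Section~3.5 of that paper.
The proof given there is indirect.
It analyzes path relaxation with Dini's theorem, obtains a limit of the iterates by monotone convergence, and argues by continuity that the limit is a fixed point.
It then shows that the optimal distance is a fixed point, which requires its triangle inequality, and that no larger fixed point exists.

This paper proves \emph{(i)} and \emph{(ii)} directly, with one inequality each.
For \emph{(i)}, a TMD iteration does at least as well as a step of value iteration.
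For \emph{(ii)}, the usual reason that joining paths is safe is the triangle inequality for the optimal distance, which is a theorem in its own right~\cite{myers24}.
Can the proof do without it?

Our main observation is that it can.
We use an invariant that each operator preserves in one line, and that holds trivially when all distinct points are infinitely far apart.
Running TMD from that trivial distance carries the invariant to the optimal distance, and hence to every overestimate of it.
The only fact about optimal control that we need is the Bellman optimality equation, which the original proof also uses and which we prove for completeness.
The result covers all pairs of states and state-action pairs, drops the coverage assumption, and adds a rate.
Read literally, the printed definitions make the theorem false on a two-state example; Appendix~\ref{app:conventions} gives the corrections we adopt and the reason for each.

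\section{Related Work}

Our analysis combines the definitions of TMD with standard ideas from shortest paths and dynamic programming.

\subsection{Temporal Distances}

Relaxing goal-conditioned values through waypoints goes back to Kaelbling~\cite{kaelbling}; see also~\cite{dhiman}.
Myers et al.~\cite{myers24} introduced the successor distance and used hitting times to prove that it is a quasimetric under stochastic dynamics.
The path relaxation operator is taken from~\cite{horizon}.
Chowdhury et al.~\cite{gtrl} combine waypoint updates with one-step backups, and cite the quasimetric property to explain why composing correct values cannot overestimate.

The closest work is the original analysis of TMD~\cite[Appendices B and C]{tmd}, which is the only earlier proof of the theorem that we know.
The algorithm, the convergence statement, and the uniqueness of the fixed point are due to its authors.
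So is the insight that action invariance and the triangle inequality together produce a maximum over actions.
Their follow-up paper proves policy improvement for a multistep variant~\cite{mqe}.

\subsection{Dynamic Programming}

Our progress inequality is the classical error estimate for value iteration~\cite{blackwell,puterman}.
The original analysis makes a similar comparison with the Bellman operator at a fixed point.
Making it at every iterate removes the need to construct a limit and then identify it.
Our invariant is the consistency condition of heuristic search~\cite{astar}, with the optimal distance as the heuristic and the current iterate as the edge lengths.
Both devices are old.
What we add is their joint use on the trivial initialization, which makes them sufficient for the whole theorem.

\section{Temporal Metric Distillation (TMD)}

This section defines the iteration and its target, and states the theorem along with the two inequalities behind it.

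\subsection{Notation}

Fix a controlled Markov process with states $\cS$, actions $\cA$, dynamics $p(s'\mid s,a)$, and discount $\gamma\in(0,1)$.
Let $\Pi$ be the set of stationary policies $\pi(a\mid s)$, and write $\E_{s,a}$ for expectation over $s'\sim p(\cdot\mid s,a)$.
We take $\cS$ and $\cA$ to be countable, as they must be if a policy covers every state and action with positive probability.
Appendix~\ref{app:general} shows that the proof also applies to Borel spaces, and so to all compact metric spaces.

Let $\cX\triangleq\cS\cup(\cS\times\cA)$; we call elements of $\cS\times\cA$ \emph{pairs}.
A \emph{distance} is a function $d:\cX\times\cX\to[0,\infty]$ that vanishes on the diagonal.
It is a \emph{quasimetric} if it satisfies the triangle inequality.
We work with the corresponding \emph{value}
\[
    u\triangleq e^{-d}:\cX\times\cX\to[0,1],\qquad u(x,x)=1,
\]
and use the same symbol for an operator on distances and on values.

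\subsection{TMD Operators}

In terms of values, action invariance $\cI$, the backup $\cT$, and path relaxation $\cP$ are
\begin{align}
    \cI u\bigl(s,(s,a)\bigr) &\triangleq 1,\\
    \cT u\bigl((s,a),y\bigr) &\triangleq \gamma\,\E_{s,a}\bigl[u(s',y)\bigr]\qquad\text{for }y\ne(s,a),\label{eq:T}\\
    \cP u(x,y) &\triangleq \sup_{w\in\cX}u(x,w)\,u(w,y),
\end{align}
where $\cI$ and $\cT$ leave all other entries unchanged.
The waypoint $w=x$ shows that $\cP u\ge u$.
Hence $\cP^k u$ increases to a pointwise limit $\cP_*u$, and
\begin{equation}
    \cP_*u\ \ge\ \cP u\ \ge\ u.\label{eq:relax}
\end{equation}
One iteration of TMD is $F\triangleq\cP_*\circ\cT\circ\cI$.

\subsection{The successor distance}

Run a policy $\pi$ from $x\in\cX$, where starting from a pair fixes the first action.
Let $\tau_g$ be the first time $t$ with $s_t=g$, counting from $t=0$ if $x$ is a state and from $t=1$ if $x$ is a pair.
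With $\gamma^\infty=0$, the \emph{successor distance} $\dsd^\pi=-\log u^\pi$ is given off the diagonal by
\begin{equation}
    u^\pi(x,g)\triangleq\E^\pi_x\bigl[\gamma^{\tau_g}\bigr],
    \qquad
    u^\pi\bigl(x,(g,b)\bigr)\triangleq u^\pi(x,g)\,\pi(b\mid g).\label{eq:sd}
\end{equation}
This is the occupancy ratio used in~\cite{myers24,tmd}.
Indeed, for $x=s$ or $x=(s,a)$ with $s\ne g$, splitting at the first visit to $g$ gives
\[
    \sum_{t\ge0}\gamma^t\,\mathbb{P}^\pi_x(s_t=g)
    =\E^\pi_x\bigl[\gamma^{\tau_g}\bigr]\sum_{t\ge0}\gamma^t\,\mathbb{P}^\pi_g(s_t=g).
\]
As in~\cite{tmd}, the contrastive initialization is $\cC(\pi)=\dsd^\pi$, and the \emph{optimal successor distance} is the entrywise infimum
\[
    \dsd^*\triangleq\inf_{\pi\in\Pi}\dsd^\pi,
    \qquad\text{with value}\qquad
    u^*=\sup_{\pi\in\Pi}u^\pi.
\]
Each column of $u^*$ satisfies the usual optimality equations.

\begin{restatable}[Bellman equations]{lemma}{bellmanlemma}\label{lem:bellman}
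For each $z\in\cX$, the function $h=u^*(\cdot,z)$ satisfies $h(z)=1$ and
\[
    h(s)=\sup_a h(s,a)\quad\text{if }s\ne z,
    \qquad
    h(s,a)=\gamma\,\E_{s,a}[h(s')]\quad\text{if }(s,a)\ne z.
\]
\end{restatable}

\subsection{Convergence to the optimal distance}

\begin{restatable}{theorem}{maintheorem}\label{thm:main}
Let $d_0\ge\dsd^*$ be a distance and let $d_n=F^nd_0$.
Then, for all $n\ge0$ and $x,z\in\cX$,
\[
    0\ \le\ e^{-\dsd^*(x,z)}-e^{-d_n(x,z)}\ \le\ \gamma^n.
\]
In particular, $(\cP_*\circ\cT\circ\cI)^n\,\cC(\pi)\to\dsd^*$ pointwise for every policy $\pi$.
\end{restatable}

We bound the iterates from each side.
The first inequality says that the shortfall from $u^*$ decays, whatever the starting value.

\begin{restatable}[Progress]{lemma}{progresslemma}\label{lem:progress}
If a value $u$ satisfies $u\ge u^*-\varepsilon$ for a constant $\varepsilon\ge0$, then $Fu\ge u^*-\gamma\varepsilon$.
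\end{restatable}

For the other side, call a value $u$ \emph{consistent} if
\begin{equation}
    u(x,y)\,u^*(y,z)\le u^*(x,z)\qquad\text{for all }x,y,z\in\cX.\label{eq:consistent}
\end{equation}
Setting $y=z$ shows that a consistent value is at most $u^*$.

\begin{restatable}[Consistency]{lemma}{consistencylemma}\label{lem:consistency}
If $u$ is consistent, then so is $Fu$.
\end{restatable}

It remains to see that the initial value is consistent.
The indicator of the diagonal is consistent, and the two lemmas pass this property along its iterates to $u^*$, and so to every value below $u^*$.
Two results that earlier served as inputs to the theorem~\cite{myers24,tmd} now follow from its proof.

\begin{restatable}{corollary}{fixedcorollary}\label{cor:fixed}
The distance $\dsd^*$ is a quasimetric on $\cX$, and it is the only fixed point of $F$ among distances $d\ge\dsd^*$.
\end{restatable}

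Appendix~\ref{app:analysis} contains all four proofs.

\section{Discussion}

We have shown that TMD converges because it keeps pace with value iteration and preserves consistency.
The proof also shows which parts of the algorithm matter.
Progress uses only the paths $s\to(s,a)\to z$, so the same bound holds with a single relaxation $\cP$ in place of $\cP_*$.
The contrastive initialization matters only as an overestimate of $\dsd^*$.
Some such condition is necessary: no operator increases a distance $d(s,y)$ out of a state, so an underestimate there is never repaired.

\subsection{Limitations and Future Work}

Like the original theorem, ours concerns exact operators.
Coverage is still needed to estimate them from data, and we do not analyze sampling error or neural network training.
Goals are individual states, and probabilities in~\eqref{eq:sd} are masses.
Replacing them with densities can make the distance negative, so a theory for densities would need different definitions.
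Finally, the rate $\gamma^n$ gives no credit for longer paths, and it would be useful to know when these speed up convergence under stochastic dynamics.

\appendix

\section{Analysis of TMD}\label{app:analysis}

We prove the theorem first, then the two inequalities, and then the standard Bellman equations on which they rest.

\maintheorem*

\begin{proof}
Every value $u$ satisfies $u\ge u^*-1$, so Lemma~\ref{lem:progress} gives
\begin{equation}
    F^nu\ge u^*-\gamma^n.\label{eq:lower}
\end{equation}
The value $\iota(x,y)\triangleq\mathbf{1}\{x=y\}$ is consistent.
By~\eqref{eq:lower} and Lemma~\ref{lem:consistency},
\[
    \bigl(u^*(x,y)-\gamma^n\bigr)\,u^*(y,z)\ \le\ (F^n\iota)(x,y)\,u^*(y,z)\ \le\ u^*(x,z).
\]
Letting $n\to\infty$ shows that $u^*$ is consistent, and hence so is the smaller value $u_0=e^{-d_0}$.
By Lemma~\ref{lem:consistency}, $F^nu_0$ is consistent, so $F^nu_0\le u^*$.
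Together with~\eqref{eq:lower}, this is the stated bound.
Taking logarithms gives $d_n\to\dsd^*$ pointwise in $[0,\infty]$, and $\cC(\pi)\ge\dsd^*$ holds by definition.
\end{proof}

\progresslemma*

\begin{proof}
Fix $z$, and write $h=u^*(\cdot,z)$ and $v=\cT\cI u$.
At $x=z$ we have $v(x,z)=Fu(x,z)=h(x)=1$.
For a pair $(s,a)\ne z$, the inequality $\cI u\ge u$ and Lemma~\ref{lem:bellman} give
\[
    Fu\bigl((s,a),z\bigr)\ \ge\ v\bigl((s,a),z\bigr)\ \ge\ \gamma\,\E_{s,a}[h(s')-\varepsilon]\ =\ h(s,a)-\gamma\varepsilon.
\]
For a state $s\ne z$, use~\eqref{eq:relax} with the waypoints $(s,a)$.
Since $v(s,(s,a))=1$,
\[
    Fu(s,z)\ \ge\ \sup_a v\bigl((s,a),z\bigr)\ \ge\ \sup_a h(s,a)-\gamma\varepsilon\ =\ h(s)-\gamma\varepsilon.\qedhere
\]
\end{proof}

\consistencylemma*

\begin{proof}
Fix $z$ and write $h=u^*(\cdot,z)$, so that~\eqref{eq:consistent} reads $u(x,y)h(y)\le h(x)$.
Each operator preserves this inequality on the entries it changes:
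\begin{align*}
    \cI:&\qquad 1\cdot h(s,a)\le h(s),\\
    \cT:&\qquad \gamma\,\E_{s,a}[u(s',y)]\,h(y)\le\gamma\,\E_{s,a}[h(s')]\le h(s,a),\\
    \cP:&\qquad u(x,w)\,u(w,y)\,h(y)\le u(x,w)\,h(w)\le h(x).
\end{align*}
The last step in each of the first two lines follows from Lemma~\ref{lem:bellman}, or is trivial because its right side is $h(z)=1$.
The inequality also survives suprema, both over $w$ in $\cP$ and over $k$ in $\cP_*u=\sup_k\cP^ku$.
\end{proof}

\bellmanlemma*

\begin{proof}
This is the textbook greedy-policy argument~\cite{puterman}.
First let $z=g$ be a state, and write $h^\pi=u^\pi(\cdot,g)$.
By the Markov property,
\[
    h^\pi(s,a)=\gamma\,\E_{s,a}[h^\pi(s')],
    \qquad
    h^\pi(s)=\sum_a\pi(a\mid s)\,h^\pi(s,a)\quad(s\ne g).
\]
Define $\bar h(s,a)=\gamma\,\E_{s,a}[h(s')]$, $\bar h(g)=1$, and $\bar h(s)=\sup_a\bar h(s,a)$ for $s\ne g$.
The display gives $h^\pi\le\bar h$ for every $\pi$, so $h\le\bar h$.
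We must show equality.

Given $\varepsilon>0$, choose a deterministic policy $\mu$ with $\bar h(s,\mu(s))\ge\bar h(s)-\varepsilon$ for all $s\ne g$.
Let $\delta=\sup_{\cX}(\bar h-h^\mu)\in[0,1]$.
At a pair, $\bar h-h^\mu$ equals $\gamma\,\E_{s,a}[h(s')-h^\mu(s')]\le\gamma\delta$.
At a state it is therefore at most $\varepsilon+\gamma\delta$.
Thus $\delta\le\varepsilon/(1-\gamma)$.
Since $h^\mu\le h\le\bar h$ and $\varepsilon$ is arbitrary, $h=\bar h$.

Now let $z=(g,b)$.
The law of $\tau_g$ does not depend on $\pi(\cdot\mid g)$, so we may take $\pi(b\mid g)=1$ when maximizing~\eqref{eq:sd}.
Hence $h$ is $u^*(\cdot,g)$ with its entry at $z$ raised to $1$.
The equations for target $g$ carry over at all points other than $g$ and $z$, and at $g$ we have $h(g)=1=h(g,b)=\sup_a h(g,a)$.
\end{proof}

\fixedcorollary*

\begin{proof}
Consistency of $u^*$, shown in the proof of Theorem~\ref{thm:main}, is the triangle inequality for $\dsd^*$.
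We have $Fu^*\le u^*$ by that theorem, and $Fu^*\ge u^*$ by Lemma~\ref{lem:progress} with $\varepsilon=0$.
Any fixed point $d\ge\dsd^*$ equals the limit of its iterates, which is $\dsd^*$.
\end{proof}

\section{Corrections to the Printed Definitions}\label{app:conventions}

This appendix compares our definitions with those printed in~\cite{tmd}; the proof does not depend on it.
Some differences are notational.
We define distances on all of $\cX$, allow the value $\infty$, and write infima for minima.
We read the self-referential second case of $\cI$ as leaving the entry unchanged.
In the last case of $\dsd^\pi(x,y)$ we read the unbound $s$ as $x$, as the original proof does.

Four differences are corrections, and the convergence statement fails if any one is omitted.
To see this, take two states $s,g$ and one action $a$ that swaps them, and put $c=-\log\gamma>0$.
Every distance written by $\cT$ is at least $c$, and a path that leaves a pair must use one of these entries.
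Hence
\begin{equation}
    d_n(x,y)\ge c\qquad\text{for all }n\ge1,\text{ all pairs }x,\text{ and all }y\ne x.\label{eq:floor}
\end{equation}

\begin{enumerate}
\item \emph{Returning to the goal.}
The printed occupancy ratio gives $\dsd^*((g,a),g)=0$, which by~\eqref{eq:floor} cannot be the limit.
We count visits from time $1$ when starting at a pair.
This affects only distances from a pair at $g$ to $g$ or to another pair at $g$.

\item \emph{The diagonal.}
The printed $\cT$ also overwrites $d(x,x)$ for a pair $x$.
Then~\eqref{eq:floor} holds for $y=x$ too, although $\dsd^*(x,x)=0$.
We keep the diagonal at zero, so that $\cT$ maps distances to distances.

\item \emph{Waypoints.}
The printed $\cP$ uses only waypoints in $\cS$, although the triangle inequality it enforces is stated on $\cX$.
Add an action that stays in place, and let $\pi$ be uniform.
Then $u^\pi(s,g)=\gamma/(2-\gamma)<\gamma=u^*(s,g)$, and with waypoints in $\cS$ no operator changes this entry.
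We use waypoints in $\cX$, as the same authors do in~\cite{mqe}.

\item \emph{The cost of an action.}
The printed $\dsd^\pi(s,g)$ adds $c$ after averaging over actions, which charges the first transition twice.
In the one-action example it gives $\dsd^*(s,g)=2c$, whereas the path $s\to(s,a)\to g$ gives $d_n(s,g)\le c$ for $n\ge1$.
We omit the extra term.
\end{enumerate}

The distances $\dsd^*((s,a),g)$ with $s\ne g$, which determine how to reach $g$, are exactly as printed.
The theorem also holds if the printed $\dsd^\pi$ is kept as the initialization.
This is because $\cT\cI d$ depends only on the distances $d(s,\cdot)$ out of states, and there the printed formula is at least as large as ours.

\section{General State and Action Spaces}\label{app:general}

Let $\cS$ and $\cA$ be Borel spaces, let $p$ be a Borel kernel, and let $\Pi$ consist of the universally measurable stationary policies.
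In~\eqref{eq:sd}, $\pi(b\mid g)$ is the mass of $\{b\}$.
Measurability enters at two points.

The first is the choice of $\mu$ in Lemma~\ref{lem:bellman}, where we use the following standard result~\cite[Chapter~9]{bs}.
In a discounted problem with Borel spaces, Borel dynamics, and a bounded Borel reward, the optimal value function is universally measurable and satisfies the Bellman optimality equation.
Moreover, for each $\varepsilon>0$, some deterministic, stationary, universally measurable policy is $\varepsilon$-optimal from every state.

Apply this to the process that pays $1$ at $g$, then moves to a new absorbing state, and pays $0$ everywhere else.
The value of $\pi$ at $s$ is $u^\pi(s,g)$.
So $h=u^*(\cdot,g)$ is universally measurable on $\cS$, and $h(s)=\sup_a\gamma\,\E_{s,a}[h(s')]$ for $s\ne g$.
The $\varepsilon$-optimal policies give $h(s,a)=\gamma\,\E_{s,a}[h(s')]$.
This proves Lemma~\ref{lem:bellman} for state targets, and pair targets follow as before.

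The second is the expectation in~\eqref{eq:T}.
We read it as an outer expectation, which agrees with the ordinary one whenever that is defined.
Lemmas~\ref{lem:progress} and~\ref{lem:consistency} use only that it is monotone, commutes with multiplication by a nonnegative constant, and is the ordinary expectation on $h$ and $h-\varepsilon$.
Their proofs, and that of Theorem~\ref{thm:main}, therefore hold unchanged.

\end{document}
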